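# On Open-Loop Nash–Cournot Equilibria with Lossy Storage: Structure and Sharp Conditions for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a deterministic spot market in which $n$ firms own generators and lossy storages and commit to quantities for a finite horizon. We study its Nash–Cournot equilibria with positive prices. If inverse demand is convex, log-concave, and positive at zero, the equilibrium prices form a nonempty complete lattice. Suppose, in addition, that firm $i$ owns one storage, of efficiency $e_i$, and let $\varepsilon_i=1/e_i-1$. Then prices and net sales are unique in every such market if and only if $\sum_i\varepsilon_i-\min_i\varepsilon_i\le 1$. For a common efficiency $e$, this reads $n(1-e)\le1$. Without a bound on losses, exactly two kinds of smooth demand curves guarantee uniqueness: affine and exponential ones. Finally, we show that convexity and log-concavity cannot be dropped, even for lossless storages.

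## 1. Introduction

Equilibrium models of spot markets are used to compare market designs and as lower levels of investment models. Both uses require that the model predicts a single outcome. Grübel et al. (2019) study this issue for markets with storages under perfect competition. They give conditions for unique demand and generation, show that the trades of individual storages can remain ambiguous, and propose Nash–Cournot competition and other ownership structures as the next step.

For affine demand, this step is well understood because the game has a concave potential; cf. Slade (1994). Cruise et al. (2018) prove existence for competing stores under a convexity assumption, and uniqueness for affine prices. Anunrojwong et al. (2024) and Jiang et al. (2026) also obtain unique equilibria of competing batteries with affine prices. For nonlinear demand, the usual tool is monotonicity in the sense of Rosen (1965); see Abolhassani et al. (2014) for Cournot games on networks. Such conditions on demand make no use of the storage technology.

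In this paper, we determine when uniqueness can be guaranteed for nonlinear demand. Throughout, we consider equilibria with positive prices, and uniqueness refers to prices and to the net sales of every firm. We contribute in three ways.

First, for convex and log-concave inverse demand that is positive at zero, equilibria exist for any ownership structure. One of them has the lowest price in every period, and a distributed iteration converges to it (Theorem 3.1).

Second, for the same demand class and one storage per firm, we find the exact threshold on losses up to which uniqueness is guaranteed (Theorem 4.1). It does not depend on the horizon, the capacities, or the generators. With efficiencies of 90%, ten firms always have a unique equilibrium, whereas eleven need not. No further smooth curve can be added to this demand class (Proposition 4.4).

Third, we allow arbitrary losses and any number of storages per firm. Uniqueness then holds if all demand curves are exponential (Theorem 4.2), the form used in the market simulations of Bushnell et al. (2008). For every smooth curve that is neither affine nor exponential, it fails in some two-period market with standalone operators (Theorem 4.3).

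We build on several known ideas. We express quantities as functions of prices as in Szidarovszky and Yakowitz (1977) and Novshek (1985). The role of log-concavity in a single market is shown by Amir (1996). The comparison of two equilibria in Theorem 4.1 starts from an argument of Orda et al. (1993) for routing games. Harks and Timmermans (2018) extend such uniqueness results to a class of polymatroid games, which is the closest work to our lossless case. There, quantities are nonnegative and conserved, and costs are convex, which corresponds to concave prices. The scaling argument in Theorem 4.2 goes back to the theory of gross substitutes (Arrow et al. 1959).

Section 2 presents the model and two lemmas. Section 3 treats existence, Section 4 treats uniqueness and multiplicity, and Section 5 concludes.

## 2. A Nash–Cournot Model with Storages

Let $T=\{1,\dots,\tau\}$ be the set of trading periods, and write $x_+=\max\{x,0\}$.

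A storage has an efficiency $e\in(0,1]$, a power limit $\bar s\ge0$, a capacity $\bar\ell$, and an initial charge $\ell_0\in[0,\bar\ell]$. Let $u_t$ be the decrease of its state of charge in period $t$. A *schedule* $u$ satisfies
$$-e\bar s\le u_t\le\bar s,\qquad \ell_t=\ell_{t-1}-u_t\in[0,\bar\ell],\qquad t\in T,$$
and delivers the amount
$$f(u_t)=\min\{u_t,\,u_t/e\}=u_t/e-(1/e-1)(u_t)_+ . \tag{1}$$
This is the storage model of Grübel et al. (2019) with $u=s^{\rm d}-es^{\rm c}$. Below, we allow firms to spill energy, which subsumes simultaneous charging and discharging.

Firm $i\in\{1,\dots,n\}$ owns a finite set $K_i$ of storages. It also generates $y_{it}\in[0,\bar y_{it}]$ at a continuous convex cost $c_{it}(y_{it})$. A *plan* consists of generation, schedules, and net sales $q_{it}$ with
$$-\sum_{k\in K_i}\bar s_k\le q_{it}\le y_{it}+\sum_{k\in K_i}f_k(u_{kt}).$$
The plans form a compact convex set. A *standalone operator* is a firm with one storage and no generation.

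With $Q_t=\sum_iq_{it}$, the price is $\pi_t=P_t(Q_t)$, and firm $i$ earns $\sum_t(\pi_tq_{it}-c_{it}(y_{it}))$. Every $P_t$ is a *demand curve*: a continuous, nonincreasing, nonzero function $\mathbb R\to[0,\infty)$ that is $C^2$ with negative derivative wherever it is positive. Exogenous infeed or load $w$ replaces $P$ by its *shift* $P(\cdot+w)$.

An *equilibrium* is a pure Nash equilibrium in plans with $\pi_t>0$ for all $t$; cf. Assumption 3 of Grübel et al. (2019). We identify equilibria that have the same net sales.

For a positive price $\pi$ in the range of $P_t$, we define
$$D_t(\pi)=P_t^{-1}(\pi),\qquad b_t(\pi)=-P_t'(D_t(\pi)),\qquad \kappa_t=\frac{P_tP_t''}{(P_t')^2},$$
where $\kappa_t$ is evaluated at $D_t(\pi)$. Then $D_t'=-1/b_t$ and $b_t'=\kappa_tb_t/\pi$. The marginal revenue of firm $i$ is
$$\mu_{it}=\pi_t-b_t(\pi_t)\,q_{it}. \tag{2}$$
Equivalently, $q_{it}=\psi_t(\pi_t,\mu_{it})$, where
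$$\psi_t(\pi,\mu)=\frac{\pi-\mu}{b_t(\pi)},\qquad \frac{\partial\psi_t}{\partial\pi}=\frac{1-\kappa_t+\kappa_t\mu/\pi}{b_t(\pi)}. \tag{3}$$

**Assumption 1.** Every $P_t$ is convex and log-concave where it is positive, i.e., $0\le\kappa_t\le1$.

Examples are the *affine* curves $(a-bQ)_+$, their powers with exponent at least one, and the *exponential* curves $a\exp(-\beta Q)$. Under Assumption 1, $P_t$ takes every positive value. Moreover, $\psi_t$ is strictly decreasing in $\mu$ and, for $\mu\ge0$, nondecreasing in $\pi$.

For $\mu\in\mathbb R^T$, we call a plan of firm $i$ *$\mu$-optimal* if it maximizes $\sum_t(\mu_tq_{it}-c_{it}(y_{it}))$.

**Lemma 2.1.** *In an equilibrium, the plan of every firm $i$ is $\mu_i$-optimal for $\mu_i$ given by (2), and $\mu_i\ge0$. Under Assumption 1, every profile with positive prices and $\mu_i$-optimal plans is an equilibrium.*

*Proof.* Since plans and costs are convex, $\mu_i$-optimality is the first-order condition of firm $i$. It implies $\mu_i\ge0$: if $\mu_{it}<0$, then $q_{it}>0$ by (2), and spilling improves the linear objective.

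For the converse, fix $i$ and $t$. Let $Y$ be the sales of the other firms and $R(x)=xP_t(Y+x)$. Where the price $\pi$ is positive,
$$R''=-b_t\,(2-\kappa_t+\kappa_tR'/\pi).$$
This is negative whenever $R'\ge0$. Thus $R'-\mu_{it}$ has a negative derivative at each of its zeros, and $q_{it}$ is its only zero. Where the price is zero, $R(x)-\mu_{it}x$ is nonincreasing. Hence $q_{it}$ maximizes $R(x)-\mu_{it}x$ over $\mathbb R$. Summing over $t$ and using $\mu_i$-optimality shows that no deviation is profitable. ∎

In examples, we use the following certificate. A schedule maximizes $\sum_t\mu_tf(u_t)$ if there are values $v_1,\dots,v_\tau$ and $v_{\tau+1}=0$ such that, for all $t$,
$$
\begin{gathered}
u_t\text{ maximizes }\mu_tf(u)-v_tu\text{ on }[-e\bar s,\bar s],\\
\ell_t=\bar\ell\ \text{ if }v_{t+1}>v_t,\qquad \ell_t=0\ \text{ if }v_{t+1}<v_t .
\end{gathered}\tag{4}
$$
This follows from $\sum_tv_tu_t=v_1\ell_0+\sum_t(v_{t+1}-v_t)\ell_t$.

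The next lemma describes how a firm reacts to a change of $\mu$. We omit the index of the firm.

**Lemma 2.2.** *Let $\mu,\mu'\ge0$ and $S=\{t:\mu_t>\mu_t'\}$. Let the plan $(y,u,q)$ be $\mu$-optimal and $(y',u',q')$ be $\mu'$-optimal. Then:*

1. *For $t\in S$, we have $q_t=y_t+\sum_kf_k(u_{kt})$ and $y_t\ge y_t'$. In particular, $q_t-q_t'\ge\sum_k\big(f_k(u_{kt})-f_k(u_{kt}')\big)$.*
2. *Every storage $k$ satisfies $\sum_{t\in S}(u_{kt}-u_{kt}')\ge0$.*
3. *For every $\lambda\ge1$, we have $\sum_t(\mu_t-\lambda\mu_t')_+\,(q_t-q_t')\ge0$.*

*Proof.* For nonnegative $\mu$, the problem separates. Each $y_t$ maximizes $\mu_ty-c_t(y)$, each schedule maximizes $\sum_t\mu_tf_k(u_{kt})$, and nothing is spilled if $\mu_t>0$. This gives Part 1.

Now fix a storage. Add a period $\tau+1$ with $u_{\tau+1}=\ell_\tau$, $u'_{\tau+1}=\ell'_\tau$, and $\mu_{\tau+1}=\mu'_{\tau+1}=0$. Then $\Delta=u-u'$ sums to zero. Let $w_t>0$ be the slope of the secant of $f$ between $u_t$ and $u'_t$, with $w_t=1$ if they coincide.

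View the partial sums $\ell'-\ell$ of $\Delta$ as a flow on the path of periods. Flow decomposition writes $\Delta$ as a nonnegative combination of vectors $d=\mathbf 1_t-\mathbf 1_s$ with $\Delta_t>0>\Delta_s$, where each nonzero partial sum of $d$ has the sign of the corresponding partial sum of $\Delta$.

For such a $d$ and small $\eta>0$, all entries and states of $u'+\eta d$ and $u-\eta d$ lie between those of $u$ and $u'$. Hence both are feasible. Since $f$ lies above its secants, optimality of $u'$ and $u$ gives
$$w_t\mu_t'\le w_s\mu_s',\qquad w_s\mu_s\le w_t\mu_t .$$
Thus $z_r=w_r(\mu_r-\lambda\mu_r')$ satisfies $z_t\ge z_s$. It follows that $\sum_{r\in T}\phi(z_r)\Delta_r\ge0$ for every nondecreasing $\phi$ with $\phi(0)=0$.

Taking $\lambda=1$ and the indicator function of $(0,\infty)$ gives Part 2. Taking $\phi(z)=z_+$ gives $\sum_r(\mu_r-\lambda\mu_r')_+(f(u_r)-f(u_r'))\ge0$. Summing over the storages and applying Part 1 gives Part 3. ∎

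## 3. Existence and Structure of Equilibria

In this section, we suppose Assumption 1 and the following one.

**Assumption 2.** We have $P_t(0)>0$ for all $t\in T$.

Given announced prices $\pi\in(0,\infty)^T$, let firm $i$ solve the concave problem
$$\max\ \sum_t\Big(\pi_tq_{it}-\tfrac12b_t(\pi_t)\,q_{it}^2-c_{it}(y_{it})\Big) \tag{5}$$
over its plans. The optimal net sales $q_i(\pi)$ are unique and therefore continuous in $\pi$. Define $\mu_i(\pi)$ by (2). A plan solves (5) if and only if it is optimal for its own marginal revenues (2). As in Lemma 2.1, $\mu_i(\pi)\ge0$.

Summing (2) over the firms shows that $Q_t=D_t(\pi_t)$ is equivalent to $F_t(\pi_t)=\sum_i\mu_{it}$, where
$$F_t(\pi)=n\pi-b_t(\pi)D_t(\pi),\qquad F_t'=1+(1-\kappa_t)n+\kappa_tF_t/\pi. \tag{6}$$

We next show that this equation can be solved for $\pi_t$. We have $F_t/\pi=n-Qh(Q)$ with $Q=D_t(\pi)$, where $h=-(\log P_t)'$ is positive and nondecreasing. As $\pi\downarrow0$, either $Q\to\infty$, or $Q$ tends to a finite positive limit and $h\to\infty$. Thus $F_t<0$ for small prices, while $F_t(P_t(0))>0$. By (6), $F_t'\ge1$ wherever $F_t\ge0$. Hence $F_t$ has a unique zero $\underline\pi_t$ and maps $[\underline\pi_t,\infty)$ increasingly onto $[0,\infty)$.

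Let $H_t$ be the inverse of this map, and set
$$\Phi_t(\pi)=H_t\Big(\sum_i\mu_{it}(\pi)\Big),\qquad \bar\pi_t=P_t\Big(-\sum_k\bar s_k\Big),$$
where the last sum runs over all storages. Evaluating $\Phi$ is a distributed step: the firms solve (5) in parallel, and each price is then updated by a scalar equation.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold.*

1. *An equilibrium is determined by its prices. The equilibrium price vectors form a nonempty complete lattice in the componentwise order.*
2. *The iterates of $\Phi$ starting from $\underline\pi$ increase to the least equilibrium prices. Those starting from $\bar\pi$ decrease to the greatest ones.*
3. *Additional infeed that preserves Assumption 2 weakly lowers the least and the greatest equilibrium prices in every period.*

*Proof.* By Lemma 2.1, equilibrium prices are exactly the fixed points of $\Phi$, and the net sales are then $q_i(\pi)$. All fixed points lie in the box $[\underline\pi,\bar\pi]$.

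Let $\pi\le\pi'$, $\mu=\mu_i(\pi)$, and $\mu'=\mu_i(\pi')$. In every period with $\mu_t>\mu_t'$,
$$q_{it}(\pi)=\psi_t(\pi_t,\mu_t)<\psi_t(\pi_t,\mu_t')\le\psi_t(\pi_t',\mu_t')=q_{it}(\pi').$$
By Lemma 2.2(3) with $\lambda=1$, there is no such period. Hence $\mu_i$ and $\Phi$ are nondecreasing.

We have $\Phi\ge\underline\pi$ by definition. Since $\sum_iq_{it}\ge D_t(\bar\pi_t)$ for all plans, $\sum_i\mu_{it}(\bar\pi)\le F_t(\bar\pi_t)$, i.e., $\Phi(\bar\pi)\le\bar\pi$. Part 1 now follows from Tarski (1955): the fixed points of a nondecreasing self-map of a complete lattice form a nonempty complete lattice.

The two sequences in Part 2 are monotone and enclose every fixed point. Their limits are fixed points by continuity.

A shift by $w_t\ge0$ leaves $b_t$ and $\mu_i$ unchanged and increases $F_t$. It therefore lowers $\Phi$, $\underline\pi$, and $\bar\pi$, and hence all iterates in Part 2. This proves Part 3. ∎

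## 4. Uniqueness and Multiplicity of Equilibria

Losses allow high prices to sustain themselves. A price increase can make an inefficient operator trade more. The additional losses then make electricity scarcer, which justifies the increase. We now determine when this feedback is strong enough to create a second equilibrium.

### 4.1. The Exact Loss Threshold

**Theorem 4.1.** *Let $e_1,\dots,e_n\in(0,1]$ and $\varepsilon_i=1/e_i-1$, and consider the condition*
$$\sum_{i=1}^n\varepsilon_i-\min_i\varepsilon_i\le1. \tag{7}$$

1. *Suppose (7) and Assumption 1 hold. Let firm $i$ own arbitrary generation and one storage of efficiency $e_i$ or, if $e_i=1$, any number of lossless storages, possibly none. Then there is at most one equilibrium. Under Assumption 2, there is exactly one.*
2. *If (7) fails, there is a three-period market with $n$ standalone operators of efficiencies $e_1,\dots,e_n$ that satisfies Assumptions 1 and 2 and has two equilibria with different prices.*

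*Proof of Part 1.* Equilibrium prices determine net sales via (5). So suppose there are two equilibria, unprimed and primed, such that $E=\{t:\pi_t>\pi_t'\}$ is nonempty. For $t\in E$, let
$$\delta_t=Q_t'-Q_t=\int_{\pi_t'}^{\pi_t}\frac{dp}{b_t(p)}>0 .$$
Let $S_i=\{t:\mu_{it}>\mu_{it}'\}$, and let $u_i$ be the sum of the schedules of firm $i$. By hypothesis, its storages deliver the amount (1) with $e=e_i$ and $u=u_i$.

The monotonicity of $\psi_t$ gives
$$q_{it}\ge q_{it}'\quad\text{on }E\setminus S_i,\qquad q_{it}<q_{it}'\quad\text{on }S_i\setminus E. \tag{8}$$
By Lemma 2.2(1), $u_{it}<u_{it}'$ holds on $S_i\setminus E$. Lemma 2.2(2) then yields $\sum_{t\in S_i\cap E}(u_{it}-u_{it}')\ge0$.

Set $d_{it}=(u_{it})_+-(u'_{it})_+$ for $t\in S_i\cap E$, and $d_{it}=0$ otherwise. Using (8), Lemma 2.2(1), and (1), we obtain
$$\sum_{t\in E}(q_{it}-q_{it}')\ge\sum_{t\in S_i\cap E}\Big(\frac{u_{it}-u_{it}'}{e_i}-\varepsilon_id_{it}\Big)\ge-\varepsilon_i\sum_{t\in E}d_{it}.$$
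Summing over the firms gives
$$\sum_{t\in E}\delta_t\le\sum_{t\in E}\sum_i\varepsilon_id_{it}. \tag{9}$$

Next, we show that $d_{it}<\delta_t$ for all $i$ and all $t\in E$. This is clear unless $t\in S_i$ and $u_{it}>0$. In that case, we drop the indices and have $q=y+u>0$, so that $\mu'<\mu<\pi$.

Let $p_0=\max\{\pi',\mu'\}$. Then $\psi(p_0,\mu')=(q')_+$. By (3), $\partial_p\psi(p,\mu')\le1/b(p)$ for $p\ge\mu'$. Therefore,
$$y+u=\psi(\pi,\mu)<\psi(\pi,\mu')\le(q')_++\delta\le y'+(u')_++\delta .$$
Since $y\ge y'$ by Lemma 2.2(1), we get $d<\delta$.

Finally, for each $t\in E$, some firm $j$ has $q_{jt}<q_{jt}'$ because $Q_t<Q_t'$. By (8), $t\in S_j$. Lemma 2.2(1) gives $u_{jt}<u_{jt}'$, and so $d_{jt}\le0$. Using (7),
$$\sum_i\varepsilon_id_{it}\le\Big(\sum_{i\ne j}\varepsilon_i\Big)\max_i\,(d_{it})_+<\delta_t .$$
This contradicts (9). Existence follows from Theorem 3.1. ∎

*Proof of Part 2.* Let firm $n$ be the most efficient one, so that $\sum_{i<n}\varepsilon_i>1$. Choose $\theta\in(0,1)$ with $\delta:=\theta\sum_{i<n}\varepsilon_i-1>0$. Set
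$$m=1+(n-1)\theta,\qquad \beta=(\log2)/\delta .$$
Choose $p>0$ so small that
$$2p\,(1+\beta\theta/e_i)\le e_i(1-\theta),\qquad i<n. \tag{10}$$
Let $a=1+m+2p\beta m$, and define $X>0$ by $2p(1+\beta X)=a+1+m$.

For $i<n$, let $g_i=a-p/e_i>0$. Operator $i$ has power limit $\bar s_i=a+1+1/e_i$, initial charge $g_i+\bar s_i$, and capacity $g_i+\bar s_i+\theta$. Operator $n$ starts empty and has power limit $X+m$ and capacity $L=e_n(X+m)$. Table 1 lists two feasible profiles without spilling.

*Table 1. Two equilibria for Theorem 4.1(2).*

| | Low-price profile | High-price profile |
|---|---|---|
| $\pi$ | $(p,\ a,\ \pi_3)$ | $(2p,\ a+1,\ \pi_3)$ |
| $q_i$, $i<n$ | $(0,\ g_i,\ \bar s_i)$ | $(-\theta/e_i,\ g_i+\theta,\ \bar s_i)$ |
| $q_n$ | $(-X-m,\ 0,\ L)$ | $(-X,\ -m,\ L)$ |
| $(\mu_{i1},\mu_{i2})$, $i<n$ | $(p,\ p/e_i)$ | $(2p(1+\beta\theta/e_i),\ p/e_i+1-\theta)$ |
| $(\mu_{n1},\mu_{n2})$ | $(a,\ a)$ | $(a+1+m,\ a+1+m)$ |

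Let $P_1$ be exponential with rate $\beta$, and let $P_2$ and $P_3$ be affine with slope $-1$. Choose their levels so that the first profile yields the listed prices. Passing to the second profile changes total sales by $(-\delta,-1,0)$, which yields its listed prices as well. Assumptions 1 and 2 hold, and the marginal revenues follow from (2).

For sufficiently large $\pi_3$, certificate (4) holds in both profiles with
$$v_i=(\mu_{i1}/e_i,\ \mu_{i2},\ \mu_{i2})\quad(i<n),\qquad v_n=(\mu_{n1}/e_n,\ \mu_{n1}/e_n,\ \mu_{n3}).$$
Indeed, for $i<n$, the first two values agree in the first profile. In the second profile, they are nondecreasing by (10), and the storage is full after period 1. Storage $n$ is full after period 2, and all storages end empty. By Lemma 2.1, both profiles are equilibria. ∎

### 4.2. Demand Curves That Allow for Arbitrary Losses

We now admit any number of firms and any portfolios. The affine case of the next theorem is classical and is included for completeness.

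**Theorem 4.2.** *If all demand curves are affine, there is at most one equilibrium. If all are exponential, $P_t(Q)=a_t\exp(-\beta_tQ)$, there is exactly one. In the latter case, $\Phi$ is a contraction on $[\underline\pi,\bar\pi]$ in the metric $\max_t|\log\pi_t-\log\pi_t'|$, with factor $N/(N+1)$ for $N=n+\max_t\beta_t\sum_k\bar s_k$.*

*Proof.* Consider two equilibria for affine curves. By Lemma 2.1, $\sum_t(\mu_{it}-\mu_{it}')(q_{it}-q_{it}')\ge0$ for all $i$. Summing over $i$ and inserting (2) gives
$$\sum_tb_t\Big((Q_t-Q_t')^2+\sum_i(q_{it}-q_{it}')^2\Big)\le0,$$
so the equilibria coincide.

Exponential curves satisfy Assumptions 1 and 2, and $\psi_t(\pi,\mu)=(1-\mu/\pi)/\beta_t$. Let $\pi,\pi'\in[\underline\pi,\bar\pi]$ with $\pi\le\lambda\pi'$ and $\lambda\ge1$. In every period with $\mu_{it}(\pi)>\lambda\mu_{it}(\pi')$, we have $\mu_{it}(\pi)/\pi_t>\mu_{it}(\pi')/\pi_t'$, and hence $q_{it}(\pi)<q_{it}(\pi')$. By Lemma 2.2(3), there is no such period. Summing over the firms gives
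$$F_t(\Phi_t(\pi))\le\lambda F_t(\Phi_t(\pi')).$$

Suppose $\Phi_t(\pi)>\Phi_t(\pi')$. Then both sides of this inequality are positive. On $(\underline\pi_t,\bar\pi_t]$, we have $F_t(p)/p=n-\beta_tD_t(p)\le N$. So (6) gives
$$pF_t'/F_t=1+p/F_t\ge1+1/N .$$
Integrating yields $(1+1/N)\log(\Phi_t(\pi)/\Phi_t(\pi'))\le\log\lambda$. Exchanging $\pi$ and $\pi'$ proves the contraction property and thus uniqueness. ∎

The contraction factor involves neither the horizon nor the efficiencies. We next show that there is no third demand law with guaranteed uniqueness.

**Theorem 4.3.** *Let $P$ be a demand curve that is neither affine nor exponential. Then there is a two-period market with finitely many standalone operators in which both demand curves are shifts of $P$ and which has two equilibria with different prices.*

*Proof.* The function $\kappa$ is continuous on the interval where $P>0$. If $\kappa\equiv0$, then $P$ is affine, and if $\kappa\equiv1$, then $P$ is exponential. Hence $\kappa\notin\{0,1\}$ at some point $Q_0$.

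Choose $\rho>0$ such that $P>0$, $\kappa\notin\{0,1\}$, and $\rho|P''|<|P'|$ on $[Q_0-3\rho,Q_0+3\rho]$. All operators get the power limit $\rho$, and all prices below lie in $J=P((Q_0-\rho,Q_0+\rho))$. Each operator's revenue is then concave over all of its unilateral deviations. Thus $\mu$-optimality suffices for an equilibrium.

Fix $\pi_1<\pi_2$ in $J$. Let $b_t$ and $\kappa_t$ be the values of $b$ and $\kappa$ at $\pi_t$, and take the prices so close that $\pi_2-\pi_1<\rho\min\{b_1,b_2\}$. For $\pi_1<\mu_1<\mu_2<\pi_2$, set
$$e=\frac{\mu_1}{\mu_2},\qquad x=\frac{\mu_1-\pi_1}{b_1},\qquad z=\frac{\pi_2-\mu_2}{b_2},\qquad \ell_0=z-ex .$$
Then $x,z\in(0,\rho)$. The pairs $(\mu_1,\mu_2)$ with $\ell_0>0$ form a nonempty open set. Each such pair defines a *type* of operator, with efficiency $e$ and initial charge $\ell_0$, that buys $x$ and then sells $z$.

Let $\gamma_t=1-\kappa_t+\kappa_t\mu_t/\pi_t$. This equals $1+q_tP''/P'$ for $(q_1,q_2)=(-x,z)$ and is therefore positive. Set $r=e\gamma_2/\gamma_1$. For fixed $e$, the ratio $\gamma_2/\gamma_1$ is a linear fractional function of $\mu_2$ with determinant
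$$\frac{\kappa_2(1-\kappa_1)}{\pi_2}-e\,\frac{\kappa_1(1-\kappa_2)}{\pi_1}.$$
The determinant vanishes for at most one $e$. Hence there are two types with equal $e$ and different $r$. A small perturbation gives types $A$ and $B$ with
$$e_A<e_B,\qquad r_A>r_B .$$

Fix $\zeta\in(r_B,r_A)$ and let $\tilde\pi=\pi+\eta(\zeta,1)$ for small $\eta>0$. For each type, define
$$G(\xi,p)=e\big(p_2-b(p_2)(\ell_0+e\xi)\big)-\big(p_1+b(p_1)\xi\big).$$
This is the marginal profit of an operator that buys $\xi$ when the prices are $p$. It is affine and strictly decreasing in $\xi$, and $G(x,\pi)=0$. At $\eta=0$, the derivative of $G(x,\tilde\pi)$ with respect to $\eta$ is $\gamma_1(r-\zeta)$. For small $\eta$, the zeros $\tilde x$ of $G(\cdot,\tilde\pi)$ are therefore close to $x$ and satisfy $\tilde x_A>x_A$ and $\tilde x_B<x_B$.

Let $\delta_t=D(\pi_t)-D(\tilde\pi_t)>0$. Since $e_A<e_B$, the system
$$\sigma_A-\sigma_B=\delta_1,\qquad e_B\sigma_B-e_A\sigma_A=\delta_2 \tag{11}$$
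has a positive solution. Take $n_A\ge\sigma_A/(\tilde x_A-x_A)$ operators of type $A$ and $n_B\ge\sigma_B/(x_B-\tilde x_B)$ operators of type $B$. They buy as in Table 2 and sell their whole charge in period 2. We choose each capacity so that the larger of the two purchases fills the storage.

*Table 2. Purchases in the two equilibria of Theorem 4.3.*

| Prices | Type $A$ | Type $B$ |
|---|---|---|
| $\pi$ | $x_A$ | $\tilde x_B+\sigma_B/n_B$ |
| $\tilde\pi$ | $x_A+\sigma_A/n_A$ | $\tilde x_B$ |

Choose the shifts so that the first row yields the prices $\pi$. By (11), total sales in the second row are lower by $(\delta_1,\delta_2)$, so that row yields $\tilde\pi$.

For small $\eta$, all trades respect the power limit and all marginal revenues are positive. In each entry of the table, either $G=0$, or $G\ge0$ and the storage is full. Hence (4) holds with $v=(\mu_1/e,\mu_2)$, evaluated at the respective profile. Both rows are equilibria. ∎

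### 4.3. Necessity of the Demand Assumption

Assumption 1 excludes strictly concave demand, which is harmless in the classical Cournot model. With storages, this exclusion cannot be avoided.

**Proposition 4.4.** *Let $P$ be a demand curve that violates Assumption 1. Then there is a market with identical lossless standalone operators that has two equilibria with different prices. One of its demand curves is a shift of $P$, and the others are affine.*

*Proof.* We first find $Q_0$ with $P(Q_0)>0$ and $q_0\neq0$ such that
$$\mu:=P(Q_0)+q_0P'(Q_0)>0,\qquad \gamma:=1+q_0P''(Q_0)/P'(Q_0)\in(-1,0).$$
If $P''(Q_0)<0$ at some point, take $q_0<0$ with $\gamma=-1/2$.

Otherwise, $\kappa>1$ somewhere. The function $\varphi(Q)=Q+P(Q)/P'(Q)$ satisfies $\varphi(Q)<Q$ and $\varphi'=2-\kappa$. If $\varphi$ is nondecreasing, take any $Q_0$ with $\kappa>1$. If not, $\varphi$ has an interior maximizer $Q_0$ on some interval $(-\infty,Q']$, and $\kappa=2$ there. In both cases, $\varphi\le\varphi(Q_0)$ on $(-\infty,Q_0]$.

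With $h=-P'(Q_0)/P(Q_0)$, choose $q_0>0$ such that $1/\kappa<hq_0<\min\{1,2/\kappa\}$. Then $\gamma=1-\kappa hq_0\in(-1,0)$, and $Y=Q_0-q_0$ exceeds $\varphi(Q_0)$. Therefore,
$$\frac{d}{dx}\big(xP(Y+x)\big)=-P'(Y+x)\big(Y-\varphi(Y+x)\big)>0\qquad\text{for }x\le q_0. \tag{12}$$

For either sign of $q_0$, let $b_1=-P'(Q_0)$. Choose $b_2\in(0,|\gamma|b_1)$ with $\mu+b_2q_0>0$, and choose $n$ with $n(|\gamma|b_1-b_2)>b_1+b_2$. Set
$$P_1(Q)=P(Q_0+Q-nq_0),\qquad P_2(Q)=\big(\mu+b_2q_0-b_2(Q-nq_0)\big)_+ .$$
Each operator has capacity $2|q_0|$ and power limit $|q_0|+\eta$ for small $\eta>0$. Consider the segment of trades $(q_0+z,\,q_0-z)$ with $|z|\le\eta$. We arrange that every best reply to rivals on this segment lies on it, too.

- If $q_0>0$, the storages start full. By (12) and continuity, revenue is strictly increasing in each period over the feasible range. So the whole charge is sold.
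- If $q_0<0$, the storages start empty. We add two periods with the curve $(a-Q)_+$, in each of which the rivals sell $|q_0|$. Buying $d$ units less than the capacity saves at most a constant times $d$ compared with a suitable point of the segment. For large $a$, it loses more than this in the last two periods. Buying more than the capacity is wasteful. So the operator buys exactly $2|q_0|$ and sells it in equal halves.

Let $g(z,z')$ be the derivative of an operator's profit along the segment when all rivals choose $z'$. We have $g(0,0)=0$ and, at the origin,
$$\partial_zg=-b_1(1+\gamma)-2b_2<0,\qquad \frac{d}{dz}g(z,z)=n(|\gamma|b_1-b_2)-b_1-b_2>0 .$$
For small $\eta$, profit is thus concave on the segment, and $g(\eta,\eta)>0>g(-\eta,-\eta)$. Hence both symmetric profiles $z=\pm\eta$ are equilibria. ∎

## 5. Conclusion

For open-loop Cournot markets with storages and positive prices, we identified three boundaries of guaranteed uniqueness.

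1. Without losses, the convex and log-concave curves form the largest admissible class of smooth demand curves that contains the affine ones and is closed under shifts.
2. Within this class, with one storage per firm, the admissible losses are exactly those in (7).
3. With unrestricted losses, only the affine and the exponential demand law remain.

If uniqueness fails but Assumptions 1 and 2 hold, the least equilibrium prices provide a natural selection for multilevel models.

The necessity statements are worst-case results. Their examples may use nonzero initial charges, large price spreads, or many operators, and they do not show that multiplicity is typical. It remains open what the exact threshold is for firms that own several lossy storages, and how the results change with uncertainty, shared transmission constraints, or investment.
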